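# Estimating the Unknown Norm in the Balancing Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply the balancing principle to kernel methods one must replace the unknown $L^2$ norm by computable quantities, namely the empirical norm and the reproducing kernel Hilbert space norm. We ask what the best replacement is. Over all kernels bounded by one and all distributions, the minimax error on the unit ball is $(1+o(1))\sqrt{\log n/(2n)}$. It is attained by adding $\log n/(6n)$ times the squared kernel norm to the squared empirical norm. No other multiple of $\log n/n$ is optimal, and the uncorrected empirical norm loses exactly a factor $\sqrt2$. We prove this in a stronger form, for the square roots of the empirical and population covariance operators in operator norm. As a consequence, balancing in a single known norm is adaptive for the expected risk, with asymptotically the same constant as when the risk is known.

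## 1. Introduction

The balancing principle chooses a regularization parameter by comparing estimators in the norm in which the error is measured. In supervised learning this norm depends on the unknown distribution. De Vito, Pereverzyev and Rosasco [9] get around this difficulty by balancing twice, in the empirical norm and in the norm of the reproducing kernel Hilbert (RKH) space. Their argument rests on the fact that the empirical and population norms differ by $O(n^{-1/4})$ on the unit ball of that space. Here we ask how accurately the population norm can be recovered at all, and whether the two known norms suffice to recover it optimally.

Later versions of the principle [7, 12, 13] also rely on comparisons between empirical and population quantities. The closest estimate we know is that of Rudi, Canas and Rosasco [15]: the regularized covariance operators $T+\lambda$ and $T_{\mathbf x}+\lambda$ agree within a factor two once $\lambda$ exceeds a multiple of $\log n/n$. Applying the underlying Bernstein inequality at every scale improves $n^{-1/4}$ to $O(\sqrt{\log n/n})$ for the difference of the norms, and we do not claim that order as new.

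Such estimates identify neither the minimax error nor an estimator attaining it. Nor do they directly give the same order for $\|T_{\mathbf x}^{1/2}-T^{1/2}\|$, which dominates the difference of the norms and also enters the analysis of source conditions. The usual bound for this quantity comes from operator monotonicity and is again of order $n^{-1/4}$, see [6]. One obstacle to a sharp bound is that the operator modulus is not Lipschitz. Aleksandrov and Peller [2] show that it loses an iterated logarithm.

We determine the worst-case error, with its leading constant, for both problems. The two answers coincide, and they are those of a histogram. The optimal estimator is an operator analogue of Anscombe's transformation of Poisson counts [5], with a different offset.

The main tool reduces the tail of a largest eigenvalue to the tails of fixed quadratic forms. Recent comparison theorems [8, 18] give Bernstein-type tails governed by the variance of such forms, with a factor depending on the ambient dimension. We need the exact scalar exponent, including the Poisson regime, and a factor essentially equal to $n$.

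Section 2 fixes the setting. Section 3 describes the results informally. Section 4 contains the statements and proofs.

## 2. Known and Unknown Norms

### 2.1. Background

Let $\mathcal H$ be a separable real RKH space whose kernel $K$ is measurable and satisfies $K(x,x)\le\kappa^2$. The inputs $x_1,\dots,x_n$ of the training set $\mathbf z$ are independent with law $\rho_X$. Put $K_x=K(x,\cdot)$ and
$$T=\mathbb E\,K_x\otimes K_x,\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}.$$
For $f\in\mathcal H$, the $L^2(\rho_X)$ norm and the empirical norm are
$$\|f\|_\rho=\|T^{1/2}f\|_{\mathcal H},\qquad \|f\|_{\rho_{\mathbf z}}=\|T_{\mathbf x}^{1/2}f\|_{\mathcal H}.$$
Throughout, $n\ge2$, $0<\eta<1$ and $L=\log(n/\eta)$.

### 2.2. The Problem

An *estimator of the norm* is any data-dependent function $\hat N:\mathcal H\to\mathbb R$. Its error is
$$\operatorname{err}(\hat N)=\sup_{\|f\|_{\mathcal H}\le1}\big|\hat N(f)-\|f\|_\rho\big| .$$
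For $c\ge0$, the two known norms give the estimator
$$\|f\|_{\mathbf z,c}=\Big(\|f\|_{\rho_{\mathbf z}}^2+\frac{c\kappa^2L}{n}\|f\|_{\mathcal H}^2\Big)^{1/2}.$$
By the triangle inequality,
$$\operatorname{err}(\|\cdot\|_{\mathbf z,c})\le\big\|(T_{\mathbf x}+c\kappa^2L/n)^{1/2}-T^{1/2}\big\|.\tag{1}$$
We prove upper bounds for the right side of (1) and matching lower bounds for the left side.

## 3. The Optimal Replacement for the Unknown Norm

The answer is expressed through the Poisson divergence $D(q,p)=q\log(q/p)-q+p$, defined for $q\ge0$ and $p>0$. Let
$$\gamma(c)=\sup\big\{|\sqrt{q+c}-\sqrt p|:\ D(q,p)\le1\big\}.$$
For fixed $\eta$, the worst-case size of both sides of (1) is $(\gamma(c)+o(1))\kappa\sqrt{\log n/n}$ (Theorems 1 and 2). We have $\gamma(0)=1$, and $\gamma$ has its unique minimum $1/\sqrt2$ at $c=1/6$. Thus, with probability at least $1-\eta$,
$$\Big\|\Big(T_{\mathbf x}+\frac{\kappa^2L}{6n}\Big)^{1/2}-T^{1/2}\Big\|\le(1+o(1))\,\kappa\sqrt{\frac{L}{2n}}.$$
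No estimator of any form has a smaller worst-case error. No assumption is made on the spectrum or the eigenfunctions of $T$.

Corollary 2 shows that the balancing principle can then be run in the single norm $\|\cdot\|_{\mathbf z,c}$.

**Remark 1 (Computing the Norm).** If $f=\sum_i\alpha_iK_{x_i}$ and $\mathbf K$ is the kernel matrix, then $\|f\|_{\mathbf z,c}^2=n^{-1}\alpha^\top(\mathbf K^2+c\kappa^2L\,\mathbf K)\alpha$.

**Remark 2 (Meaning of Optimality).** The least favorable distributions depend on $n$. Our relative remainder $O(L^{-1/60})$ has not been optimized, and it is too large to calibrate thresholds for small samples.

## 4. Mathematical Results

The letter $C$ denotes constants depending at most on $c$, and inequalities between operators are in the sense of quadratic forms. The main result is the following.

**Theorem 1.** *For every $c\ge0$, with probability at least $1-\eta$,*
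$$\big\|(T_{\mathbf x}+c\kappa^2L/n)^{1/2}-T^{1/2}\big\|\le e_n:=\big(\gamma(c)+CL^{-1/60}\big)\,\kappa\sqrt{L/n}.$$

Its proof occupies Sections 4.1–4.4.

### 4.1. Preliminary Results

Write $\gamma=\gamma(c)$. Letting $p=q\to0$ gives $\gamma\ge\sqrt c$. By homogeneity of $D$,
$$|\sqrt{q+c\ell}-\sqrt p|\le\gamma\sqrt\ell\qquad\text{whenever }\ell\ge D(q,p).\tag{2}$$

**Lemma 1.** *The function $\gamma$ is finite, $\gamma(0)=1$, $\gamma(1/6)=1/\sqrt2$, and $\gamma(c)>1/\sqrt2$ for $c\ne1/6$.*

*Proof.* The inequality $(\sqrt q-\sqrt p)^2\le D(q,p)$ gives $\gamma(c)\le1+\sqrt c$. Taking $(q,p)=(0,1)$ gives $\gamma(0)=1$.

As $p\to\infty$, the solutions of $D(q,p)=1$ are $q=p\pm\sqrt{2p}+1/3+O(p^{-1/2})$. For them
$$\sqrt{q+c}-\sqrt p=\pm\frac1{\sqrt2}+\frac{c-1/6}{2\sqrt p}+O(1/p).$$
Hence $\gamma(c)\ge1/\sqrt2$, with strict inequality if $c\neq1/6$.

Now let $q=b^2-1/6>0$ with $b>0$, and let $s=\pm1/\sqrt2$ with $b+s>0$. Put
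$$H(b)=\frac{D(q,(b+s)^2)-1}{q}=\log\frac{q}{(b+s)^2}+\frac{2bs-1/3}{q}.$$
Differentiation gives $H'(b)=-2/(9q^2(b+s))$, and $H(\infty)=0$. Thus $D(q,(b+s)^2)>1$. The function $D(q,\cdot)$ decreases up to $q$ and increases afterwards, and $(b+s)^2-q=2bs+2/3$ has the sign of $s$. So $D(q,p)\le1$ forces $|\sqrt p-b|\le1/\sqrt2$. For $q=0$ we have $p\le1$, and the same bound is immediate. □

**Reductions.** By scaling we take $\kappa=1$. On $\ker T$ the operator $T_{\mathbf x}$ vanishes almost surely, and Theorem 1 holds there because $\gamma\ge\sqrt c$. On the complement, project $K_x$ onto the first $m$ eigenvectors of $T$ and let $m\to\infty$. The square root is norm continuous and our constants will not depend on $m$. We may therefore assume that $\mathcal H$ is finite dimensional and $T$ is invertible.

We may also assume that $L$ exceeds a large constant. Otherwise $n\le e^L$ is bounded and the theorem is trivial.

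We write $|\cdot|$ for Euclidean norms and set
$$\xi=K_x,\qquad \Sigma=nT,\qquad S=nT_{\mathbf x},\qquad A=\Sigma^{1/2},$$
$$\varepsilon=L^{-1/25},\qquad \sigma=\varepsilon^{23/2},\qquad \tau=L^{29/60},\qquad\Lambda=L+2\log L .$$
These parameters satisfy
$$\tau^{-1}\log L=o(\sigma),\qquad \varepsilon L=o(\tau^2),\qquad\varepsilon\sqrt L=o(\tau).\tag{3}$$
The goal is to prove $\|(S+cL)^{1/2}-A\|\le\gamma\sqrt L+C\tau$.

**Lemma 2.** *(a) If $W\ge0$, then $n\mathbb E\langle\xi,W\xi\rangle^2\le(\operatorname{tr}AW)^2$.*

*(b) If $\psi(x)\ge0$ is bounded and $\Sigma_\psi=n\mathbb E\,\psi^2\xi\xi^\top$, then $\|\Sigma_\psi^{1/2}-A\|^2\le n\mathbb E(1-\psi)^2$.*

*Proof.* (a) By Minkowski's inequality it suffices to take $W=ff^\top$. Work in an eigenbasis of $A$, with eigenvalues $a_i$, and let $F_{ij}=2f_if_ja_i^2/(a_i^2+a_j^2)$. Then $\langle\xi,F\xi\rangle=\langle\xi,f\rangle^2$. Since $|\xi|\le1$, symmetrizing in $i,j$ gives
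$$n\mathbb E\langle\xi,f\rangle^4\le n\mathbb E|F\xi|^2=\sum_{i,j}F_{ij}^2a_j^2=\sum_{i,j}f_i^2f_j^2\frac{2a_i^2a_j^2}{a_i^2+a_j^2}\le\langle f,Af\rangle^2.$$

(b) The homogeneous map $(P,Q)\mapsto\operatorname{tr}P^{1/2}Q^{1/2}$ is jointly concave on positive matrices, by the Wigner–Yanase case of Lieb's theorem [11]. Jensen's inequality gives $\operatorname{tr}\Sigma_\psi^{1/2}A\ge n\mathbb E\,\psi|\xi|^2$. Expanding the square, we get $\|\Sigma_\psi^{1/2}-A\|_{HS}^2\le n\mathbb E(1-\psi)^2|\xi|^2$. □

We also use the Mellin formula
$$\frac1{x+y}=\int x^{-z}y^{z-1}\,d\nu,\qquad z=\frac1L+is,\qquad d\nu=\frac{ds}{2\sin\pi z},\tag{4}$$
where $x,y>0$ and $s$ runs over $\mathbb R$. Since $|\sin\pi z|^2=\sin^2(\pi/L)+\sinh^2\pi s$, the total variation of $\nu$ is at most $C\log L$. This is essentially [2, Theorem 3.8]. For $1\le x\le e^{CL}$ we have $|x^{\pm z}|\le C$.

### 4.2. From Quadratic Forms to Operators

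Let $Y=Y(x)$ be a random real symmetric matrix of any size. We say that $Y$ has *cost* at most $\sigma$ if
$$Y=\int(U_\omega\xi)(V_\omega\xi)^\top d\mu(\omega),\qquad\int\|U_\omega\|\,\|V_\omega(\Sigma+\tau^2)^{1/2}\|\,d|\mu|\le\sigma,$$
for deterministic complex matrices $U_\omega,V_\omega$ and a deterministic complex measure $\mu$. Put $\bar Y_i=Y(x_i)-\mathbb EY$ and $X_k=\sum_{i\le k}\bar Y_i$.

**Proposition 1.** *Suppose that $Y$ has cost at most $\sigma$ and that*
$$\mathbb P(\langle v,X_kv\rangle>1)\le e^{-\Lambda}\quad\text{for all unit vectors }v\text{ and all }k\le n.\tag{5}$$
*Then $X_n\le1+12\varepsilon$ with probability at least $1-\eta/2$.*

The idea is that a large eigenvalue visible from a fixed vector can be located using a small subsample. The rest of the sample must then realize the event in (5). The subsampling is in the spirit of Maurey's empirical method [14], and the last step adapts the trace exponential method of [1].

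*Proof.* After normalization, $Y=\sigma\int a_\omega b_\omega^\top d\pi$, where $\pi$ is a deterministic probability measure and
$$|a_\omega(x)|\le1,\qquad|b_\omega(x)|\le1/\tau\le\sigma,\qquad n\mathbb E|b_\omega^\top v|^2\le|v|^2.$$
So the trace norm of $Y$ is at most $\sigma^2$, and $n\mathbb E\bar Y_i^2\le n\mathbb EY^2\le\sigma^2$. Recall that $L=\varepsilon^{-25}$ and $\sigma^2=\varepsilon^{23}$.

*Step 1: rough bounds.* We use the intrinsic dimension Bernstein inequality [17, Theorem 7.7.1] in the following form. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le r$, $\sum\mathbb EZ_i^2\le v$ and $\operatorname{tr}\sum\mathbb EZ_i^2\le nv$. Then $\|\sum Z_i\|\le C(\sqrt{vL}+rL)$ outside an event of probability $8(n+1)e^{-3L}$.

Apply it to $\bar Y_i$ with $(r,v)=(2\sigma^2,\sigma^2)$, and to $\bar Y_i^2-\mathbb E\bar Y_i^2$ with $(r,v)=(4\sigma^4,4\sigma^6)$. For each $k$, with probability at least $1-e^{-\Lambda}$,
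$$\|X_k\|\le\Gamma:=C\varepsilon^{-2},\qquad\sum_{i\le k}\bar Y_i^2\le C\varepsilon^{21}.\tag{6}$$

*Step 2: a fixed vector.* Let $\Pi_k$ be the spectral projection of $X_k$ on $(1+4\varepsilon,\infty)$, and let $\delta=\varepsilon^7$. We claim that for every fixed real $a$ with $|a|\le1$,
$$\mathbb P(|\Pi_ka|^2>\delta)\le3e^{-\Lambda}.\tag{7}$$

Let $I$ contain each $i\le k$ independently with probability $\varepsilon^4$, and put $X'=\varepsilon^{-4}\sum_{i\in I}\bar Y_i$. Fix a sample that satisfies (6) and $|\Pi_ka|^2>\delta$. For every vector $w$,
$$\mathbb E_I|(X'-X_k)w|^2\le\varepsilon^{-4}\sum_{i\le k}|\bar Y_iw|^2\le C\varepsilon^{17}|w|^2.$$
Take a smooth function $\varphi$ equal to $1$ on $[1+4\varepsilon,\Gamma]$, supported in $[1+3\varepsilon,\Gamma+1]$, and with $\int|s\hat\varphi(s)|\,ds\le C/\varepsilon$. A difference of two rescaled smooth steps has these properties. Fourier inversion and the identity
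$$e^{isX'}-e^{isX_k}=i\int_0^se^{i(s-r)X'}(X'-X_k)e^{irX_k}\,dr$$
give $\mathbb E_I|\varphi(X')a-\varphi(X_k)a|^2\le C\varepsilon^{15}$.

Let $v$ and $v_0$ be the unit vectors along $\varphi(X')a$ and $\varphi(X_k)a$, with a fixed choice of $v$ if $\varphi(X')a=0$. Since $|\varphi(X_k)a|^2>\varepsilon^7$, we have $\varphi(X')a\neq0$ and $|v-v_0|\le C\varepsilon^4$ with $I$-probability at least $1/2$. The support of $\varphi$ then gives $\langle v_0,X_kv_0\rangle\ge1+3\varepsilon$ and $\langle v,X'v\rangle\le\Gamma+1$. Consequently
$$\sum_{i\le k,\ i\notin I}\langle v,\bar Y_iv\rangle=\langle v,X_kv\rangle-\varepsilon^4\langle v,X'v\rangle\ge1+3\varepsilon-C\varepsilon^2>1 .$$
But $v$ depends only on $I$ and $(x_i)_{i\in I}$. Conditioning on these and using (5), the joint probability that this sum exceeds $1$ is at most $e^{-\Lambda}$. The samples we fixed thus have probability at most $2e^{-\Lambda}$, which proves (7).

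*Step 3: all vectors.* Define the event
$$B_k=\Big\{\int|\Pi_ka_\omega(x_{k+1})|^2d\pi>3\delta\Big\}.$$
On $B_k$, the set of $\omega$ with $|\Pi_ka_\omega(x_{k+1})|^2>2\delta$ has measure greater than $\delta$. The point $x_{k+1}$ is independent of $\Pi_k$. Applying (7) to real and imaginary parts, and then Markov's inequality, gives $\mathbb P(B_k)\le6e^{-\Lambda}/\delta$.

Let $\mathbb E_k$ denote expectation given $x_1,\dots,x_k$, and put $p_k=\mathbb E_k1_{B_k}$. Let $\Omega$ be the event that no $B_k$ with $k<n$ occurs and that $\sum_{k<n}p_k\le1$. Then
$$\mathbb P(\Omega^c)\le12ne^{-\Lambda}/\delta\le\eta/4 .$$

Set $\theta=L/\varepsilon=\varepsilon^{-26}$ and $\Phi_k=\operatorname{tr}\Pi_ke^{\theta X_k}$. Write $\Pi=\Pi_k$ and $\bar Y=\bar Y_{k+1}$. Bounding the off-diagonal blocks by Young's inequality,
$$X_{k+1}\le\Pi^\perp(X_k+\bar Y+\varepsilon)\Pi^\perp+\Pi(X_k+\bar Y+\varepsilon^{-1}\bar Y^2)\Pi .$$
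The first block is at most $1+6\varepsilon$. Outside $B_k$, the second is at most $\Pi X_k\Pi+Z+\sigma^2p_k\Pi$, where
$$Z=Y^\circ-\mathbb E_kY^\circ+\varepsilon^{-1}\Pi\bar Y^2\Pi,\qquad Y^\circ=\Pi Y(x_{k+1})\Pi\,1_{B_k^c}.$$
The trace norm of $X_{k+1}$ is at most $2n\sigma^2$, so at most $n$ of its eigenvalues exceed $1$. The min-max principle and the Golden–Thompson inequality give
$$\Phi_{k+1}1_{B_k^c}\le ne^{\theta(1+6\varepsilon)}+e^{\theta\sigma^2p_k}\operatorname{tr}\big(\Pi e^{\theta X_k}e^{\theta Z}\big).\tag{8}$$

By Cauchy–Schwarz, $|Y^\circ v|^2\le3\delta\sigma^2\int|b_\omega^\top\Pi v|^2d\pi$. Hence $\|Y^\circ\|\le\sqrt{3\delta}\,\sigma^2$ and $\mathbb E_k(Y^\circ)^2\le3\delta\sigma^2/n$. It follows that $\theta\|Z\|\le C\sqrt\varepsilon\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_ke^{\theta Z}\le1+\frac{\theta\sigma^2}{\varepsilon n}+\frac{C\theta^2}{n}\big(\delta\sigma^2+\varepsilon^{-2}\sigma^6\big)\le1+\frac{C\varepsilon^{-22}}n\le e^{L/n}.$$

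Define
$$\Psi_k=\Phi_k\exp\Big(-\frac{kL}n-\theta\sigma^2\sum_{j<k}p_j\Big)\prod_{j<k}1_{B_j^c}.$$
Then $\Psi_0=0$, and (8) gives $\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k+ne^{\theta(1+6\varepsilon)}$. If $\Omega$ holds and $X_n$ has an eigenvalue above $1+12\varepsilon$, then $\Psi_n\ge e^{\theta(1+6\varepsilon)+4L}$, because $\theta\varepsilon=L$ and $\theta\sigma^2\le L$. By Markov's inequality this has probability at most $n^2e^{-4L}\le\eta/4$. □

### 4.3. The Estimate from Above

**Proposition 2.** *With probability at least $1-\eta/2$, $(S+cL)^{1/2}\le A+\gamma\sqrt L+C\tau$.*

*Proof.* Let $t=\gamma\sqrt\Lambda+\tau$, $J=A+t$ and $B=(S+cL)^{1/2}$. The map $\mathcal L(E)=\int_0^\infty e^{-sJ}Ee^{-sJ}ds$ preserves order and inverts $E\mapsto JE+EJ$. Since $B^2-J^2\ge J(B-J)+(B-J)J$, we have
$$B-J\le\mathcal L(S-\Sigma)-G,\qquad G=(2tA+t^2-cL)(2J)^{-1}.\tag{9}$$
Each eigenvalue of $G$ is a convex combination of $t$ and $(t^2-cL)/(2t)$. As $t\ge\sqrt{cL}+\tau$, it follows that $\tau/2\le G\le t$.

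Take $Y=G^{-1/2}\mathcal L(\xi\xi^\top)G^{-1/2}$. By (4),
$$Y=\int(G^{-1/2}J^{-z}\xi)(G^{-1/2}J^{z-1}\xi)^\top d\nu,$$
so its cost is at most $C\tau^{-1}\log L\le\sigma$.

To check (5), let $u$ be the unit vector along $G^{-1/2}v$. Put $W=\mathcal L(uu^\top)$ and $y=\langle\xi,W\xi\rangle$, and write $y_i=y(x_i)$. The event in (5) is $\sum_{i\le k}(y_i-\mathbb Ey)>\langle u,Gu\rangle$. Define $a>0$ by $\langle u,J^{-1}u\rangle=1/(a+t)$. Then
$$w:=\operatorname{tr}W=\frac1{2(a+t)},\qquad\operatorname{tr}AW=aw,\qquad\langle u,Gu\rangle=(q-a^2)w,$$
where $q=(a+t)^2-cL$.

We have $0\le y/w\le1$, and $n\mathbb E(y/w)^2\le a^2$ by Lemma 2(a). Bennett's inequality bounds the probability of the event by $e^{-D(q,a^2)}$. Since $\sqrt{q+c\Lambda}-a\ge t>\gamma\sqrt\Lambda$, (2) forces $D(q,a^2)>\Lambda$. Thus (5) holds.

Proposition 1 and (9) give $B\le J+12\varepsilon G\le A+(1+12\varepsilon)t$. We conclude by (3). □

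### 4.4. The Estimate from Below

Linearization bounds the concave square root only from above. For the other direction we approximate it by a rational function, for which a lower bound is a linear inequality on a larger space. We need few nodes at small scales, and we use a graded quadrature of a familiar kind, compare [16].

**Lemma 3.** *Let $N\ge\tau\ge1$. There are finitely many nodes $s_j\in[\tau,2N]$ and weights $0<m_j\le s_j$ such that $\sum_js_j^{-1/2}\le C\tau^{-1/2}$ and*
$$g(x)=\sum_j\frac{m_jx}{x+s_j^2}\quad\text{satisfies}\quad|g(x)-\sqrt x|\le3\tau\quad\text{for }0\le x\le N.$$

*Proof.* Start from $\sqrt x=\frac2\pi\int_0^\infty x(x+s^2)^{-1}ds$. Choose $R$ with $2^R\tau\in[N,2N)$. Discarding $s<\tau$ and $s>2^R\tau$ changes the integral by at most $\tau+1$.

On $[\ell,2\ell]$, where $\ell=2^r\tau$ and $0\le r<R$, use Gauss–Legendre quadrature with $r+1$ nodes. Its weights are positive and sum to $\ell$. The integrand is analytic and bounded by $1$ on the disc $|s-3\ell/2|\le\ell$, since $\operatorname{Re}s^2>0$ there. Its Taylor polynomial of degree $2r+1$ therefore has error at most $2\cdot4^{-r-1}$ on the interval. So the quadrature error is at most $4^{-r}\ell=2^{-r}\tau$.

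The total error is at most $\frac2\pi(3\tau+1)\le3\tau$. Finally, $\sum_r(r+1)(2^r\tau)^{-1/2}\le C\tau^{-1/2}$. □

**Proposition 3.** *With probability at least $1-\eta/2$, $(S+cL)^{1/2}\ge A-\gamma\sqrt L-C\tau$.*

*Proof.* Take $g$ from Lemma 3 with $N=n+cL+\tau^2$. Put
$$\beta=1+12\varepsilon,\qquad t=\beta\gamma\sqrt\Lambda+4\tau,\qquad M=\Sigma+cL+\tau^2,$$
$$R_j=(M+s_j^2)^{-1},\qquad G=g(M)-A+t\ge\tau.$$

*Step 1: a linear reformulation.* For $v=(u,(w_j)_j)\in\mathcal H\oplus\bigoplus_j\mathcal H$, define
$$v_j=\sqrt{m_j}\,s_jR_jG^{-1/2}u+R_j^{1/2}w_j.$$
We claim that for every symmetric $E$ with $M+E\ge0$,
$$g(M+E)\ge A-t\quad\Longleftrightarrow\quad-\sum_j\langle v_j,Ev_j\rangle\le|v|^2\ \text{ for all }v.\tag{10}$$
This is a form of the variational principle for parallel sums [3]. To prove it, put $h_j=\sqrt{m_j}\,s_jG^{-1/2}u$. Then
$$|w_j|^2+\langle v_j,Ev_j\rangle=\langle v_j,(M+E+s_j^2)v_j\rangle-2\langle v_j,h_j\rangle+\langle h_j,R_jh_j\rangle .$$
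The minimum over $w_j$ is $\langle h_j,(R_j-(M+E+s_j^2)^{-1})h_j\rangle$. Sum over $j$ and add $|u|^2$. The result is the quadratic form of
$$G+g(M+E)-g(M)=g(M+E)-A+t$$
at the vector $G^{-1/2}u$. This proves (10).

Define $Y$ by $\langle v,Yv\rangle=-\beta\sum_j\langle\xi,v_j\rangle^2$. If Proposition 1 applies, then $X_n\le\beta$, which is the right side of (10) for $E=S-\Sigma$. In that case
$$(S+cL)^{1/2}\ge(M+E)^{1/2}-\tau\ge g(M+E)-4\tau\ge A-t-4\tau,$$
as required. It remains to verify the two hypotheses of Proposition 1.

*Step 2: the cost.* Let $P_j=\sqrt{m_j}\,s_jG^{-1/2}R_j$, viewed as a map into the $u$ coordinate. Let $Q_j=R_j^{1/2}$, viewed as a map into the $w_j$ coordinate. Then
$$Y=-\beta\sum_j(P_j\xi+Q_j\xi)(P_j\xi+Q_j\xi)^\top.$$
We have $\Sigma+\tau^2\le M$ and
$$\|P_j\|\le(\tau s_j)^{-1/2},\quad\|P_jM^{1/2}\|\le(s_j/\tau)^{1/2},\quad\|Q_j\|\le s_j^{-1},\quad\|Q_jM^{1/2}\|\le1.$$
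Each of the three products containing $Q_j$ therefore has cost at most $(\tau s_j)^{-1/2}$. By Lemma 3 these costs sum to at most $C/\tau$.

For the remaining products, (4) gives $s_j^2R_j=\int M^{-z}s_j^{2z}d\nu$. Hence
$$\sum_j(P_j\xi)(P_j\xi)^\top=\int\big(G^{-1/2}M^{-z}\xi\big)\Big(G^{-1/2}\sum_jm_js_j^{2z}R_j\xi\Big)^{\!\top}d\nu .$$
Every eigenvalue $x$ of $M$ lies in $[\tau^2,N]$, so
$$\sqrt x\,\Big|\sum_j\frac{m_js_j^{2z}}{x+s_j^2}\Big|\le \frac{Cg(x)}{\sqrt x}\le C.$$
The total cost is thus at most $C\tau^{-1}\log L\le\sigma$.

*Step 3: the scalar tails.* Fix a unit vector $v$ and put $y=-\langle v,Yv\rangle\ge0$. The event in (5) is $\sum_{i\le k}(\mathbb Ey-y_i)>1$. It is empty if $n\mathbb Ey\le1$.

Otherwise put $q=e^{-\vartheta y}$ for $\vartheta\ge0$. The quantity $n\mathbb E(1-q)y$ increases strictly and continuously from $0$ to $n\mathbb Ey$. Choose $\vartheta$ so that it equals $1$. Chernoff's bound shows that the event has probability at most
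$$\exp\big(-\vartheta+n\mathbb E(\vartheta y-1+q)\big)=\exp\big(-n\mathbb E\,D(q,1)\big).$$

Suppose, for a contradiction, that $n\mathbb E\,D(q,1)<\Lambda$. After increasing $\vartheta$ slightly, and writing $d=D(q,1)$, we have $n\mathbb Ed\le\Lambda$ and $n\mathbb E(1-q)y>1$. Then
$$E=-\beta n\,\mathbb E(1-q)\xi\xi^\top$$
violates the right side of (10). We show that it satisfies the left side.

Let $r=\min(1,\gamma\sqrt d)$ and $\psi=|1-\beta r|$. By (2), $q+cd\ge(1-r)^2$, that is, $1-q\le cd+2r-r^2$. Also $\psi^2=1-\beta(2r-r^2)+\beta(\beta-1)r^2$. Therefore
$$1-\beta(1-q)\ge\psi^2-c'd,\qquad c'=\beta\big(c+(\beta-1)\gamma^2\big).$$
Multiplying by $n\xi\xi^\top$ and integrating gives $\Sigma+E\ge\Sigma_\psi-c'\Lambda$. By (3), $c'\Lambda\le cL+\tau^2$, so $\Sigma_\psi\le M+E\le N$.

Moreover $|1-\psi|\le\beta\gamma\sqrt d$. Operator monotonicity of the square root and Lemmas 2(b) and 3 now yield
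$$g(M+E)\ge\Sigma_\psi^{1/2}-3\tau\ge A-\beta\gamma\sqrt\Lambda-3\tau\ge A-t.$$
This contradicts (10), and (5) follows. □

Propositions 2 and 3 together prove Theorem 1.

### 4.5. Optimality

A single kernel suffices for the lower bounds.

**Theorem 2.** *Let $K(x,x')=(1-|x-x'|)_+$ on $\mathbb R$, so that $\kappa=1$. Fix $\eta,\zeta\in(0,1)$ and let $n\to\infty$.*

*(a) For every $c\ge0$,*
$$\sup_\rho\,\mathbb P\Big(\operatorname{err}(\|\cdot\|_{\mathbf z,c})\ge(\gamma(c)-\zeta)\sqrt{\log n/n}\Big)\to1 .$$

*(b) With the infimum taken over all estimators,*
$$\inf_{\hat N}\sup_\rho\,\mathbb P\Big(\operatorname{err}(\hat N)\ge(1-\zeta)\sqrt{\log n/(2n)}\Big)\to1 .$$

*Proof.* Put $\ell=\log n$. We use distributions on the integers with outputs identically zero. The functions $K_j$, $j\in\mathbb Z$, are orthonormal. They satisfy $\|K_j\|_\rho^2=\rho_X(\{j\})$ and $\|K_j\|_{\rho_{\mathbf z}}^2=N_j/n$, where $N_j$ counts the inputs equal to $j$.

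(a) Choose $p,q$ with $D(q,p)<1$ and $|\sqrt{q+c}-\sqrt p|>\gamma-\zeta$. Let $\rho_X$ be uniform on $m=\lfloor n/(p\ell)\rfloor$ integers. By Stirling's formula, each of the events $N_j=\lfloor q\ell\rfloor$ and $N_j=\lceil q\ell\rceil$ has probability $n^{-D(q,p)+o(1)}$.

Multinomial counts are negatively associated [10]. So the probability that all counts exceed $q\ell$ is at most $(1-n^{-D(q,p)+o(1)})^m$, which tends to zero. The same holds for the probability that all counts are below $q\ell$. Thus, with probability tending to one, there is a count on each side of $q\ell$. Since $L\sim\ell$, one of the two corresponding functions $K_j$ has the stated error.

(b) Put $b=1-\zeta/2$, $\alpha=1/\ell$, $d=b\sqrt{2/\ell}$ and $m=\lfloor n/\ell^3\rfloor$. Take $m$ disjoint pairs of integers, each pair having mass $1/m$. Give the first point of pair $j$ the mass $\alpha(1+s_jd)/m$, where the $s_j$ are independent uniform signs.

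The two possible norms of the kernel function at this point differ by $(2b+o(1))\sqrt{\ell/(2n)}$. For large $n$, an estimate with error below the stated bound therefore determines every sign.

Condition on the pair in which each input falls, whose law does not depend on the signs. By Chernoff's bound, with probability tending to one every pair receives at most $(1+\ell^{-1/2})\ell^3$ inputs. The pairs are conditionally independent. So the probability of guessing all signs is at most $\prod_j(1-r_j)$, where
$$r_j=\tfrac12\int\min(dP_+,dP_-)$$
and $P_\pm$ are the product Bernoulli$(\alpha(1\pm d))$ laws of the observations in pair $j$.

Under the product Bernoulli$(\alpha)$ law $P_0$, both $\log(dP_\pm/dP_0)$ have variance $O(\ell)$ and mean at least
$$-(1+o(1))\ell^3\alpha d^2/2=-(b^2+o(1))\ell.$$
By Chebyshev's inequality, both exceed $-(b^2+o(1))\ell$ with $P_0$-probability at least $1/2$. Hence $r_j\ge n^{-b^2-o(1)}$. Since $b<1$ and $m=n^{1-o(1)}$, the product tends to zero. □

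**Corollary 1.** *With probability at least $1-\eta$, for all $0<s\le1/2$,*
$$\|T_{\mathbf x}^s-T^s\|\le(1+CL^{-1/60})\,(\kappa^2L/n)^s .$$
*For each such $s$, the leading constant $1$ cannot be reduced.*

*Proof.* For $P,Q\ge0$ and $0<r\le1$ one has $\|P^r-Q^r\|\le\|P-Q\|^r$, see [4]. Apply this to the square roots with $r=2s$, and use Theorem 1 with $c=0$.

For sharpness, take $q=0$ and any $p<1$ in the construction for Theorem 2(a). The operators $T$ and $T_{\mathbf x}$ are diagonal in the system $(K_j)$. With probability tending to one, some point of mass at least $p\log n/n$ is not sampled. □

### 4.6. Results for the Expected Risk

Let $f_i=f_{\mathbf z}^{\lambda_i}\in\mathcal H$ be estimators of a target $f_*\in L^2(\rho_X)$, indexed by a finite increasing grid. Let $\mathcal S_i$ be known and nonincreasing, and let $\mathcal A_i$ be unknown and nondecreasing. Assume that $i_*=\max\{i:\mathcal A_i\le\mathcal S_i\}$ exists. For $\vartheta>0$, define
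$$\hat\imath=\max\big\{i:\ \|f_i-f_j\|_{\mathbf z,c}\le(4+\vartheta)\mathcal S_j\ \text{ for all }j\le i\big\}.$$

**Corollary 2.** *Suppose that, with probability at least $1-\eta$, for all $i$ and all $j\le\min(i,i_*)$,*
$$\|f_i-f_*\|_\rho\le\mathcal S_i+\mathcal A_i,\qquad e_n\|f_i-f_j\|_{\mathcal H}\le\vartheta\mathcal S_j .$$
*Then $\|f_{\hat\imath}-f_*\|_\rho\le(6+2\vartheta)\mathcal S_{i_*}$ with probability at least $1-2\eta$.*

*Proof.* We follow the argument of [9, Theorem 1]. By Theorem 1 and (1), the norms $\|f_i-f_j\|_{\mathbf z,c}$ and $\|f_i-f_j\|_\rho$ differ by at most $\vartheta\mathcal S_j$ for the indices above. For $j\le i_*$ we have $\|f_{i_*}-f_j\|_\rho\le4\mathcal S_j$, so $\hat\imath\ge i_*$. Therefore $\|f_{\hat\imath}-f_{i_*}\|_\rho\le(4+2\vartheta)\mathcal S_{i_*}$. Adding $\|f_{i_*}-f_*\|_\rho\le2\mathcal S_{i_*}$ completes the proof. □

**Example 1 (Regularized Least Squares).** Take the setting of [9, Assumption 2 and Example 6], with fixed $\eta$, regularity $1/2<r\le1$ and a geometric grid in $[n^{-1/2},1]$. There $\mathcal S_j$ is a multiple of $(n\lambda_j)^{-1/2}$, the differences $\|f_i-f_j\|_{\mathcal H}$ are bounded, and $\lambda_{i_*}$ has order $n^{-1/(2r+1)}$. The second hypothesis of Corollary 2 then holds once $\vartheta$ exceeds a multiple of $\sqrt{L\lambda_{i_*}}$. So $\vartheta=1/\log n$ works for all large $n$, without knowledge of $r$.

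The excess risk is $O(n^{-2r/(2r+1)})$, and the factor in front of $\mathcal S_{i_*}$ tends to $6$, its value for a known norm. This holds also for $c=0$. In this setting, the second balancing step of [9], in the RKH norm, can therefore be omitted.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48, 2002.

[2] A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 261, 2011. arXiv:1104.3553.

[3] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

[4] T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Math. Z.*, 197, 1988.

[5] F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 1948.

[6] F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 23, 2007.

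[7] G. Blanchard, P. Mathé, and N. Mücke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.

[8] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024.

[9] E. De Vito, S. Pereverzyev, and L. Rosasco. Adaptive kernel methods using the balancing principle. Technical Report MIT-CSAIL-TR-2008-062, 2008.

[10] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

[11] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 11, 1973.

[12] S. Lu, P. Mathé, and S. Pereverzev. Balancing principle in supervised learning for a general regularization scheme. *Appl. Comput. Harmon. Anal.*, 48, 2020.

[13] S. Page and S. Grünewälder. The Goldenshluger–Lepski method for constrained least-squares estimators over RKHSs. arXiv:1811.01061, 2018.

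[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[15] A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. arXiv:1408.5032, 2014.

[16] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 147, 2021.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[18] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
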